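# VANISHING DERIVATIVES AND THE LIMITS OF HIGH ORDER SENSITIVITY ANALYSIS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study what the derivatives of the central optimal solution of a linear program can reveal when the right-hand side moves along a line. The program has $m$ equations and $n$ variables, satisfies the Slater conditions, and keeps its optimal partition near the base point. We first show that a nonconstant linear function of the solution can vanish to order at least $3^{-r}\binom{n-1}{r}$, where $r=\min\{m-1,n-m\}\ge1$. This matches the Bézout bound up to the factor $3^r$, and the same bounds hold for the number of sign changes. We then show that the derivatives of orders $0,\dots,p$ alone, $p\ge1$, determine the distance to the nearest break point up to a worst-case factor of exact order $1+n/\log^2(2p)$. To determine the solution with fixed small relative error over half that distance, $2^{\Theta(\sqrt n)}$ derivatives are necessary in the worst case, and sufficient. As a by-product we obtain, in every fixed dimension $D\ge2$, polytopes with $n$ inequalities whose central paths have total curvature $\Omega(n^{D-1})$.

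**Key words:** Central optimal solution, parametric linear programming, high order extrapolation, total curvature.

**AMS subject classification:** 90C05, 90C31, 90C51.

## 1 Introduction

A purpose of sensitivity analysis is to predict the solution of a perturbed problem from information gathered at the unperturbed one. For a basic optimal solution of a linear program, one derivative settles the matter. The solution is affine in the right-hand side while the basis stays feasible, and a ratio test tells how long that is.

Interior point methods lead instead to the analytic center of the optimal face, the *central optimal solution*, which depends nonlinearly on the right-hand side. Holder, Sturm and Zhang [7] proved that it is analytic in the perturbation parameter as long as the optimal partition does not change. They obtained all its Taylor coefficients from a single matrix factorization, and suggested using them for high order extrapolation. Two questions arise:

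- How many derivatives must vanish before we may conclude that a quantity is insensitive to the perturbation?
- How far ahead do $p$ derivatives allow us to see?

Earlier work gives upper bounds on the first number and limited guarantees on the second. The degree of the central curve was bounded by Dedieu, Malajovich and Shub [3] and computed by De Loera, Sturmfels and Vinzant [4]. The degree counts complex points and points outside the feasible region, so it leaves open what can happen at one feasible point. Sonnevend's ellipsoids [13] locate the nearest break point within a factor $O(n)$ from first order information, and Yildirim and Todd [16] derive ranges of perturbation from one Newton step. Power series have long been used for following the central path; see Monteiro, Adler and Resende [10], Zhao and Zhu [17] and, for recent work in the semidefinite case, [9].

Central paths with complicated global behavior are also known. Deza, Terlaky and Zinchenko [6] found planar examples with $n$ inequalities and total curvature $\Omega(n)$, and conjectured that linear growth is the worst possible. Allamigeon, Benchimol, Gaubert and Joswig [1] refuted this with curvature $\Omega(2^{n/3})$ in dimension about $2n/3$; see also [2]. Those constructions use data of widely different magnitudes and do not concern the derivatives at a point.

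In this paper we answer both questions. For the first, the Bézout bound is attained at a single feasible point, up to a factor $3^r$ with $r=\min\{m-1,n-m\}$. Exponential orders of vanishing occur even for network flows with data of absolute value at most three. For the second, we give bounds that match up to absolute constants. In the worst case, polynomially many derivatives improve the first order estimate of the nearest break point only by a factor of order $\log^2 n$. This applies to every rule that sees only the Taylor coefficients of the solution, including Padé approximation and the ratio and root tests. Our first construction also shows that the conjecture of [6] fails already in dimension three. We know of no earlier superlinear bound in a fixed dimension.

Section 2 contains the setting and some local estimates. Vanishing derivatives are treated in Section 3, and extrapolation in Section 4. Section 5 lists what remains open.

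## 2 Central optimal solutions and their derivatives

Consider

$$
\begin{array}{lll}
(LP)_\theta & \text{minimize} & c^Tx\\
& \text{subject to} & Ax=b+\theta\,\delta b\\
& & x\ge 0,
\end{array}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $(B,N)$ be the optimal partition at $\theta=0$, so that $B$ indexes the variables that are positive in some optimal solution. Throughout, a *program* is such a family for which

- $(LP)_0$ and its dual have strictly feasible solutions, and
- $\delta b$ is a nonzero vector in the column space of $A_B$.

The optimal partition equals $(B,N)$ precisely on the open interval

$$I=\{\theta : A_Bx_B=b+\theta\,\delta b\text{ for some }x_B>0\},$$

which contains $0$. The finite end points of $I$ are called *break points*, whether or not feasibility ends there. We write $\rho$ for the distance from $0$ to the nearest one.

For $\theta\in I$, the central optimal solution $x^*(\theta)$ maximizes $\sum_{i\in B}\log x_i$ over the optimal face. We call a program *reduced* if $N=\emptyset$. Deleting the variables in $N$, and then any dependent equations, gives a reduced program with the same $I$ and the same $x_B^*$. In a reduced program, $x^*(\theta)$ is the unique solution of

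$$Ax=b+\theta\,\delta b,\qquad x^{-1}\in\operatorname{row}(A),\qquad x>0.\tag{2.1}$$

Powers and inverses of vectors are taken componentwise, $e$ is the all-one vector, and norms are Euclidean. By the implicit function theorem $x^*$ is analytic on $I$; see [7, Theorem 3.1].

For a reduced program put

$$X(\theta)=\operatorname{diag}(x^*(\theta)),\qquad g(\theta)=X(\theta)^{-1}\frac{dx^*}{d\theta}(\theta),\qquad \sigma(\theta)=\|g(\theta)\|.$$

We have $\sigma>0$ because $\delta b\ne0$. The next two lemmas are estimates of a standard kind, cf. [11, 13, 17]. We prove them in the form needed in Section 4.

**Lemma 2.1** *In a reduced program, let $\theta_0\in I$. The real points of the disc $|\theta-\theta_0|<1/(8\sigma(\theta_0))$ belong to $I$, and $x^*$ extends holomorphically to this disc with*

$$\|X(\theta_0)^{-1}(x^*(\theta)-x^*(\theta_0))\|\le 1/6.$$

**Proof.** Let $X=X(\theta_0)$, and let $P$ be the orthogonal projector onto $\operatorname{null}(AX)$. By (2.1), $Pe=0$. Define $\bar g$ by $AX\bar g=\delta b$ and $P\bar g=0$. Write $\theta=\theta_0+\tau$, $x=X(e+u)$ and $\psi(t)=t^2/(1+t)$. Since $(e+u)^{-1}=e-u+\psi(u)$, for real $\tau$ and $u>-e$ the system (2.1) is equivalent to

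$$u=\tau\bar g+P\psi(u).\tag{2.2}$$

On the complex ball $\|u\|\le1/6$ we have $\|\psi(u)\|\le1/30$ and $|\psi'(u_i)|\le 11/25$. If $|\tau|\,\|\bar g\|<1/8$, the right side of (2.2) is therefore a contraction of this ball into itself. The iterates starting from $0$ are holomorphic in $\tau$, are real for real $\tau$, and converge uniformly. Their limit satisfies

$$u=\tau\bar g+\tau^2P(\bar g^2)+O(\tau^3).\tag{2.3}$$

In particular $\bar g=g(\theta_0)$, and the lemma follows. **Q.E.D.**

**Lemma 2.2** *In a reduced program with at most $n$ variables,*

1. *$1/\sigma$ is Lipschitz on $I$ with constant $1$;*
2. *$1/\sigma(0)\le\rho\le2n/\sigma(0)$;*
3. *$\int_0^a\sigma(\theta)\,d\theta\le\sqrt{3na/\rho}$ for $0<a\le\rho/2$.*

**Proof.** From (2.3) we obtain $g'=2P(g^2)-g^2$ at $\theta_0$. Hence

$$|\sigma'|\le\|g'\|=\|g^2\|\le\sigma^2,\qquad (e^Tg)'=-\sigma^2.$$

The first relation proves part 1.

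Whenever $\theta_0+\tau\in I$, equation (2.2) holds with $u>-e$, and gives

$$\tau\,e^Tg(\theta_0)=e^Tu>-n,\qquad \|u\|\ge|\tau|\,\sigma(\theta_0).\tag{2.4}$$

Take $\theta_0=0$ and $|\tau|<\rho$, with the sign of $\tau$ chosen so that $e^Tu\le0$. Then $\|u\|\le\|u\|_1\le2n$, which proves the upper bound in part 2. The lower bound holds because $X(0)(e+\tau g(0))$ is positive and feasible for $|\tau|<1/\sigma(0)$.

Finally, (2.4) gives $e^Tg(0)\le n/\rho$ and $e^Tg(a)\ge-n/(\rho-a)\ge-2n/\rho$. Thus $\int_0^a\sigma^2\le3n/\rho$, and part 3 follows from the Cauchy–Schwarz inequality. **Q.E.D.**

Most of our examples are specified by a parametrization

$$x=e+z_0a_0+z_1a_1+\dots+z_da_d,\qquad z_0=\theta,\tag{2.5}$$

where $a_0,\dots,a_d\in\mathbb R^n$ are linearly independent and $e^Ta_j=0$ for $j\ge1$. To obtain a program, choose $A$ with null space spanned by $a_1,\dots,a_d$, and set $b=Ae$, $\delta b=Aa_0$ and $c=0$. Since $e\in\operatorname{row}(A)$, the feasible sets are bounded and both Slater conditions hold. The program is reduced, has $m=n-d$, and satisfies $x^*(0)=e$.

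## 3 Marginal analysis: Vanishing derivatives

For $f\in\mathbb R^n$ consider

$$\varphi(\theta)=f^T(x^*(\theta)-x^*(0)),\qquad\theta\in I.$$

Our first question takes the following form:

> *If $\varphi$ is not identically zero, to what order can it vanish at $\theta=0$?*

We treat the number of sign changes of $\varphi$ at the same time. A function has at least $M$ sign changes if it takes nonzero values of alternating sign at $M+1$ successive points.

### 3.1 The algebraic bound

We use the two-homogeneous Bézout theorem (see [12, Section 8.4]): a system of $k+l$ bilinear equations on $\mathbb P^k\times\mathbb P^l$ has at most $\binom{k+l}{l}$ isolated complex solutions, counted with multiplicity. The following consequence is a version of the degree bounds in [3, 4], and we do not claim it as new.

**Proposition 3.1** *If $\varphi\not\equiv0$, then $\varphi$ has at most $\binom{n-1}{m-1}$ zeros in $I$, counted with multiplicity.*

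**Proof.** Reduction increases neither $m-1$ nor $n-m$, so we may assume the program is reduced. Since $\varphi\not\equiv0$, the complex affine space

$$\Lambda=\{x: Ax\in b+\mathbb C\,\delta b,\ f^Tx=f^Tx^*(0)\}$$

has dimension $n-m$. Let $x$ range over its projective closure, and $s$ over the projective space of the complex row space of $A$. Then

$$x_1s_1=x_2s_2=\dots=x_ns_n$$

is a system of $n-1$ bilinear equations on $\mathbb P^{n-m}\times\mathbb P^{m-1}$.

A zero $\theta_0$ of $\varphi$ gives the solution $(x^*(\theta_0),x^*(\theta_0)^{-1})$, and different zeros give different solutions. Near this solution, normalize $s$ by $x_1s_1=1$. The system becomes

$$Ax=b+\theta\,\delta b,\quad s=A^Ty,\quad x_is_i=1\ \ (1\le i\le n),\qquad f^Tx=f^Tx^*(0).$$

Without the last equation, its Jacobian in $(x,y,s)$ is nonsingular. Eliminating these variables leaves $\varphi(\theta)=0$. So the solution is isolated, and its multiplicity is the order of $\varphi$ at $\theta_0$. **Q.E.D.**

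### 3.2 Programs that compose polynomials

The data of a program contain only $O(mn)$ parameters, far fewer than the bound just proved. We nevertheless come close to the bound by linking small programs so that their orders of vanishing multiply.

Fix positive integers $q_1,\dots,q_r$, and put

$$q_{r+1}=1,\qquad n=q_1+\dots+q_r+1,\qquad \gamma_j=1+2+\dots+q_{j+1}\quad(1\le j\le r).$$

For $1\le j\le r$ let $F_j$ be a real monic polynomial of degree $q_j$ with $F_j(0)=0$. Define numbers $\beta_{ji}$ by the partial fraction expansion

$$G_j(t):=\frac{\gamma_jF_j(t)}{\prod_{i=1}^{q_j}(t+1/i)}=\gamma_j+\sum_{i=1}^{q_j}\frac{\beta_{ji}}{1+it}.\tag{3.1}$$

The $n$ variables of the program are

$$x_{ji}=1+i\,z_{j-1}+\beta_{ji}z_j\quad(1\le j\le r,\ 1\le i\le q_j),\qquad x_{r+1,1}=1+z_r.\tag{3.2}$$

We also denote the last one by $x_n$. This has the form (2.5) with $d=r$. Indeed, $e^Ta_j=G_j(0)=0$ for $j\ge1$. The vectors $a_j$ are independent because $a_j$ is nonzero on block $j+1$, where $a_0,\dots,a_{j-1}$ vanish.

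Let $\Phi(z)$ be the sum of the logarithms of the variables (3.2). For $|\theta|<1/q_1$ and $0\le j\le r$, let $z^{(j)}(\theta)$ maximize $\Phi$ subject to

$$z_0=\theta,\qquad z_{j+1}=\dots=z_r=0.$$

The maximizer exists and is analytic in $\theta$, since the feasible set is bounded and $(\theta,0,\dots,0)$ is strictly feasible. Write $t_j(\theta)=z^{(j)}_j(\theta)$. Then

$$t_0(\theta)=\theta,\qquad t_r(\theta)=x_n^*(\theta)-1.$$

Observe that $t_j$ does not depend on the choice of $F_{j+1},\dots,F_r$.

**Lemma 3.1** *For $1\le j\le r$ there is a positive continuous function $v_j$ such that*

$$t_j(\theta)=v_j(\theta)\,F_j(t_{j-1}(\theta)),\qquad|\theta|<1/q_1.$$

**Proof.** Consider the gradient of $\Phi$ with respect to $(z_1,\dots,z_j)$. It vanishes at $z^{(j)}$. At $z^{(j-1)}$ its first $j-1$ components vanish. There we have $x_{ji}=1+it_{j-1}$ and $x_{j+1,i}=1$, so by (3.1) the last component is $G_j(t_{j-1})$.

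Let $H$ be the average of the negative Hessian in these $j$ variables over the segment from $z^{(j-1)}$ to $z^{(j)}$. It is positive definite and continuous in $\theta$, and

$$H\,(z^{(j)}_l-z^{(j-1)}_l)_{l=1}^j=(0,\dots,0,G_j(t_{j-1}))^T.$$

Hence $t_j=(H^{-1})_{jj}\,G_j(t_{j-1})$. The denominator in (3.1) is positive at $t_{j-1}$, because $x_{ji}>0$ at $z^{(j-1)}$. **Q.E.D.**

**Lemma 3.2** *Let $M=q_1\cdots q_r$. If $F_j(t)=t^{q_j}$ for all $j$, then $t_r$ vanishes at $0$ to order exactly $M$. For another choice of the $F_j$, the function $t_r$ has at least $M$ sign changes in $|\theta|<1/q_1$.*

**Proof.** The first claim is immediate from Lemma 3.1.

For the second we choose the $F_j$ in succession, starting from the single sign change of $t_0$. Suppose $t_{j-1}$ alternates in sign at $\theta_0<\dots<\theta_k$, and let $\eta=\min_l|t_{j-1}(\theta_l)|$. Take $F_j$ with $q_j$ simple roots in $(-\eta,\eta)$, one of them being $0$. This choice does not affect $t_{j-1}$.

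Pick $q_j+1$ numbers in $(-\eta,\eta)$ that strictly interlace the roots. In each interval $(\theta_{l-1},\theta_l)$, the intermediate value theorem gives successive points where $t_{j-1}$ takes these values in increasing or decreasing order. By Lemma 3.1, $t_j$ has at least $q_j$ sign changes in each interval, and hence at least $kq_j$ in all. **Q.E.D.**

**Theorem 3.1** *Let $2\le m<n$ and $r=\min\{m-1,n-m\}$. Over all programs with $m$ equations and $n$ variables, and all $f$ with $\varphi\not\equiv0$, the largest order of $\varphi$ at $0$ and the largest number of sign changes of $\varphi$ on $I$ both lie between*

$$3^{-r}\binom{n-1}{r}\qquad\text{and}\qquad\binom{n-1}{r}.$$

*Both equal $n-1$ if $r=1$. If $r=n-m$, the lower bounds hold with $f$ a coordinate vector.*

**Proof.** The upper bound is Proposition 3.1.

Since $n-1\ge2r$, we can write $n-1=q_1+\dots+q_r$ with all $q_j\in\{q,q+1\}$ for some $q\ge2$. By the Kantorovich inequality, the harmonic mean of the $q_j$ is at least $4q(q+1)/(2q+1)^2\ge24/25$ times their arithmetic mean. The same then holds for their geometric mean. Using $\binom{n-1}{r}\le(\exp(1)(n-1)/r)^r$ we get

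$$M=q_1\cdots q_r\ge\left(\frac{24(n-1)}{25r}\right)^r\ge3^{-r}\binom{n-1}{r}.$$

For $r=1$ we have $M=n-1$. If $r=n-m$, Lemma 3.2 applied to $x_n^*-1$ completes the proof.

Now let $r=m-1$. With the same vectors $a_j$, let $\hat A$ have rows $e^T,a_0^T,\dots,a_{r-1}^T$. These are independent, since $a_0,\dots,a_{r-1}$ are independent and have last component zero. Take right-hand side $\hat Ae$, add $\theta$ to the component that belongs to $a_0^T$, and set $c=0$. This is a reduced program with $m$ equations. Denote its central optimal solution by $\hat x$.

For $|\tau|<1/q_1$, let $s(\tau)$ be the vector (3.2) evaluated at $z^{(r-1)}(\tau)$. Then $s(\tau)\in\operatorname{row}(\hat A)$, $s_n(\tau)=1$, and

$$a_j^Ts(\tau)^{-1}=0\quad(1\le j<r),\qquad a_r^Ts(\tau)^{-1}=G_r(t_{r-1}(\tau)).$$

Define

$$\xi(\tau)=\frac{n\,s(\tau)^{-1}}{e^Ts(\tau)^{-1}},\qquad\theta(\tau)=a_0^T(\xi(\tau)-e).$$

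By (2.1), $\hat x(\theta(\tau))=\xi(\tau)$. Also $\theta(0)=0$.

We can recover $\tau$ smoothly from $\xi(\tau)$: first $s=\xi_n\xi^{-1}$, and then $\tau$ is the coefficient of $a_0$ in $s-e$. By the chain rule, $\theta'(\tau)$ never vanishes. Finally, $a_r^T\hat x(0)=0$, and by Lemma 3.1 the function $a_r^T\hat x(\theta(\tau))$ is a positive continuous multiple of $t_r(\tau)$. So Lemma 3.2 gives both lower bounds with $f=a_r$. **Q.E.D.**

Thus the worst order is $\Theta(n^r)$ for fixed $r$. Taking all $q_j=3$ in Lemma 3.2 gives a single variable that departs from its initial value at order $3^{(n-1)/3}$.

### 3.3 The curvature of the central path

As in the proof of [7, Theorem 3.2], a curve of central optimal solutions can be read as a central path whose objective is $\theta$. Its sign changes then produce curvature. We use the fact that the total curvature of a smooth curve is at least the sum of the turning angles of any inscribed polygonal line [8].

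**Corollary 3.1** *For all integers $D,q\ge2$ there is a polytope in $\mathbb R^D$, described by $(D-1)q+2$ inequalities (possibly redundant), and a linear objective whose logarithmic central path has total curvature at least $3(q^{D-1}-1)$.*

**Proof.** Apply Lemma 3.2 with $r=D-1$ and all $q_j=q$. Let $t_r$ alternate in sign at $\theta_0<\dots<\theta_M$, where $M=q^r$. Minimize $z_0$ over the set of $(z_0,\dots,z_r)$ for which the variables (3.2) are nonnegative and $z_0\le Z$. This set is bounded because $e^Tx$ is bounded above on it.

The point $z^{(r)}(\theta_l)$ satisfies the central path equations with

$$\frac1\mu=a_0^Tx^*(\theta_l)^{-1}-\frac1{Z-\theta_l}.$$

As $a_0$ is nonnegative and nonzero, this number is positive for every $l$ when $Z$ is large. So the $M+1$ points lie on the central path. They occur in the order of their objective values $\theta_l$.

Now stretch the coordinate $z_r$ by a factor tending to infinity. Central paths are carried to central paths by linear changes of variables. The directions of the $M$ consecutive chords tend alternately to plus and minus the last coordinate vector. Hence each of the $M-1$ turning angles tends to $\pi>3$. **Q.E.D.**

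In fixed dimension $D$ this gives total curvature $\Omega(n^{D-1})$ for $n$ inequalities. The upper bound from [3] is $O(n^D)$.

## 4 Parametric analysis: Extrapolation from the derivatives

We say that two programs with $n$ variables *agree to order $p$* if their central optimal solutions have the same derivatives of orders $0,1,\dots,p$ at $\theta=0$. Quantities of the second program carry a tilde. No rule based only on these derivatives can tell such programs apart, so we ask:

> *How different can two programs be if they agree to order $p$?*

In particular, let $R(n,p)$ be the supremum of $\rho/\tilde\rho$ over all such pairs.

### 4.1 Programs with the same leading derivatives

The next example uses repeated squaring, which is familiar from semidefinite programming [14]. It also uses repeated constraints, as in [5].

Let $k\ge1$ and $1\le L\le K$ be integers. Put $K_j=K$ for $j<k$, and $K_k=L$. The program $E(k,K,L)$ has the $k(K+2)$ variables

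$$x_j^\pm=1+\frac{z_j\pm z_{j-1}}2,\qquad
w_{ji}=\begin{cases}1-z_j/K_j,&1\le i\le K_j,\\ 1,&K_j<i\le K,\end{cases}\qquad(1\le j\le k).$$

This has the form (2.5) with $d=k$. In standard form, the equations are

$$x_j^++x_j^-+K_jw_{j1}=K_j+2,\qquad x_1^+-x_1^-=\theta,\qquad x_j^+-x_j^-+Kw_{j-1,1}=K\ \ (j\ge2),\tag{4.1}$$

together with $w_{ji}=w_{j1}$ for $2\le i\le K_j$ and $w_{ji}=1$ for $i>K_j$. All data are integers of absolute value at most the number of variables.

**Lemma 4.1** *For $E(k,K,L)$ the following hold.*

1. *$I=(-\rho,\rho)$ with $\rho=\min\{K+2,\,L+2k\}$.*
2. *At the central optimal solution, $z_j(\theta)$ vanishes at $0$ to order exactly $2^j$.*
3. *For fixed $k$ and $K$, all the programs $E(k,K,L)$ agree to order $2^k-1$.*

**Proof.** Strict feasibility means

$$|z_{j-1}|<2+z_j,\qquad z_j<K_j\qquad(1\le j\le k).\tag{4.2}$$

This forces $|\theta|<\min\{K+2,L+2k\}$. Conversely, for $0\le\lambda<1$, the system (4.2) is satisfied by $z_0=\pm\lambda\min\{K+2,L+2k\}$ and $z_j=\lambda\min\{K,L+2(k-j)\}$ for $j\ge1$. This proves part 1.

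Put $y_j=1+z_j/2$. Stationarity of the sum of logarithms with respect to $z_j$ reads

$$\frac{y_j}{x_j^+x_j^-}-\frac1{w_{j1}}-\frac{z_j}{2x_{j+1}^+x_{j+1}^-}=0,$$

where terms with index $k+1$ are omitted. Since $x_j^+x_j^-=y_j^2-z_{j-1}^2/4$, this is equivalent to

$$z_j\left[\frac{1/2+1/K_j}{y_jw_{j1}}+\frac1{2x_{j+1}^+x_{j+1}^-}\right]=\frac{z_{j-1}^2}{4y_jx_j^+x_j^-}.\tag{4.3}$$

The bracket and the denominators are positive, so the order doubles at each step. This proves part 2.

The equations (4.3) for $j<k$ do not involve $L$. By the implicit function theorem they determine $z_1,\dots,z_{k-1}$ as analytic functions of $(\theta,z_k)$ near the origin. As $z_k=O(\theta^{2^k})$, replacing $z_k$ by $0$ changes every variable by $O(\theta^{2^k})$. After this replacement no variable depends on $L$, which proves part 3. **Q.E.D.**

The case $K=L=1$ can be realized with a totally unimodular matrix. The network below is modeled on a cascade of bridge rectifiers.

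**Corollary 4.1** *For every $k\ge1$ there is an uncapacitated flow problem on an acyclic network with $6k$ arcs, with zero costs and integer supplies and demands of at most $3$, that has the following property. When one supply and one demand are raised by $\theta$, the central optimal flow on some arc changes at order exactly $\theta^{2^k}$.*

**Proof.** Take nodes $S_j,T_j,U_j,V_j$ for $1\le j\le k$, and one further node $U_{k+1}=V_{k+1}$. For each $j\le k$ take three pairs of arcs:

$$(U_j\to T_j,\ S_j\to V_j),\qquad(V_j\to T_j,\ S_j\to U_j),\qquad(U_{j+1}\to T_j,\ S_j\to V_{j+1}).$$

Choose the supplies and demands so that the all-one flow is feasible. Add supply $\theta$ at $U_1$ and demand $\theta$ at $V_1$.

Reversing all arcs while exchanging $U$ with $V$ and $S$ with $T$ swaps the two arcs of each pair and preserves the feasible set. By uniqueness, the analytic center has equal flows on the two arcs of a pair. If the three common values are called $x_j^+,x_j^-,w_{j1}$, the conservation equations become (4.1) with $K=L=1$. The sum of logarithms is twice that of $E(k,1,1)$. Now apply Lemma 4.1 to $w_{k1}=1-z_k$. **Q.E.D.**

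### 4.2 Matching bounds

We now show that the example is the worst possible up to constants. The tool is analytic continuation along a chain of discs, where each step costs a fixed fraction of the correct digits; see Trefethen [15]. Here the domain of the second solution is not known in advance, and has to be established along the way.

**Proposition 4.1** *Let two programs with $n$ variables agree to order $p$. Let $0<|a|\le\rho/2$ and*

$$Q=2^{224\sqrt{n|a|/\rho}}.$$

*If $p\ge6Q$, then $a\in\tilde I$ and*

$$|\tilde x_i^*(a)-x_i^*(a)|\le4^{1-p/Q}\,x_i^*(a)\quad\text{for all }i.$$

**Proof.** The programs have the same set $B$, namely the support of $x^*(0)$. We may therefore assume that both are reduced. After changing the sign of $\theta$ we may also assume $a>0$.

Put $\theta_0=0$ and

$$h_j=\frac1{256\,\sigma(\theta_j)},\qquad\theta_{j+1}=\min\{a,\ \theta_j+2h_j\}.$$

By Lemma 2.2, $1/\sigma\le258h_j$ on $[\theta_j,\theta_{j+1}]$. Hence $h_{j+1}\le2h_j$, and a step of full length $2h_j$ contributes at least $1/129$ to $\int_0^a\sigma$. So $a$ is reached after $J\le1+129\sqrt{3na/\rho}$ steps, and $2^J\le2Q$. Define

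$$\epsilon_j=4\cdot16^{-p/2^j}.$$

Then $\epsilon_{j+1}=2\sqrt{\epsilon_j}$, and $\epsilon_j\le4^{1-p/Q}\le2^{-10}$ for $j\le J$.

We claim that for every $j\le J$ we have $\theta_j\in\tilde I$, and that

$$\Delta_j(\theta)=X(\theta_j)^{-1}(\tilde x^*(\theta)-x^*(\theta))$$

extends holomorphically to the disc $|\theta-\theta_j|\le h_j$, with $\|\Delta_j\|\le\epsilon_j$ there. The case $j=J$ proves the proposition. Below, the classical inequalities for holomorphic functions are applied to vectors by testing against linear functionals of norm one.

For $j=0$ we have $\tilde X(0)=X(0)$ and $\tilde\sigma(0)=\sigma(0)$. By Lemma 2.1, $\|\Delta_0\|\le1$ on the disc of radius $16h_0$. Since $\Delta_0$ vanishes to order at least $p+1$, the Schwarz lemma gives $\|\Delta_0\|\le16^{-p-1}\le\epsilon_0$ on the disc of radius $h_0$.

Assume the claim for some $j<J$. Then $\tilde x_i^*(\theta_j)/x_i^*(\theta_j)\in[1-\epsilon_j,1+\epsilon_j]$ for all $i$. Cauchy's estimate gives $\|\Delta_j'(\theta_j)\|\le\epsilon_j/h_j\le\sigma(\theta_j)/4$. Therefore

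$$\tilde\sigma(\theta_j)\le\frac{5\,\sigma(\theta_j)}{4(1-\epsilon_j)}<2\sigma(\theta_j).$$

Lemma 2.1 now applies to both programs on $|\theta-\theta_j|\le16h_j$. The real points of this disc, including $\theta_{j+1}$, belong to $\tilde I$. On the disc,

$$\|\Delta_j\|\le\frac16+\epsilon_j+\frac{1+\epsilon_j}6\le1.$$

Hadamard's three circles theorem, with radii $h_j$, $4h_j$ and $16h_j$, gives $\|\Delta_j\|\le\sqrt{\epsilon_j}$ for $|\theta-\theta_j|\le4h_j$. This last disc contains the disc $|\theta-\theta_{j+1}|\le h_{j+1}$. By Lemma 2.1, $x^*(\theta_{j+1})\ge\frac56x^*(\theta_j)$, so on the new disc

$$\|\Delta_{j+1}\|\le2\|\Delta_j\|\le\epsilon_{j+1}.$$

This completes the induction. **Q.E.D.**

**Theorem 4.1** *For all integers $n,p\ge1$, with $\ell=\log_2(2p)$,*

$$\max\left\{1,\ \frac{n}{4\ell^2}\right\}\le R(n,p)\le\max\left\{2,\ \frac{448^2\,n}{\ell^2}\right\}.$$

*The lower bound holds already for pairs of programs with the same number of equations and with integer data of absolute value at most $n$.*

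**Proof.** Two identical programs give $R(n,p)\ge1$, so for the lower bound assume $n>4\ell^2$. Let $k=\lfloor\ell\rfloor$, so that $2^k-1\ge p$. Define $K$ by $K+2=\lfloor n/k\rfloor$. Then $K\ge2$ and $K+2\ge3n/(4k)$. Pad $E(k,K,K)$ and $E(k,K,1)$ to $n$ variables by adding variables fixed at $1$. By Lemma 4.1 they agree to order $p$, and

$$\frac\rho{\tilde\rho}\ge\frac{K+2}{2k+1}\ge\frac n{4k^2}\ge\frac n{4\ell^2}.$$

For the upper bound, first let $p<72$, so that $\ell<8$. Since $\tilde\sigma(0)=\sigma(0)$, Lemma 2.2 gives $\rho/\tilde\rho\le2n\le128n/\ell^2$.

If $p\ge72$, take $a=\rho\min\{1/2,\ \ell^2/(448^2n)\}$. In Proposition 4.1 we then have $Q\le2^{\ell/2}=\sqrt{2p}\le p/6$. Hence both $a$ and $-a$ belong to $\tilde I$, and $\tilde\rho>a$. **Q.E.D.**

One might hope to do better by predicting the solution only at a safe distance from the break points. The next theorem shows that this also takes $2^{\Theta(\sqrt n)}$ derivatives.

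**Theorem 4.2** *Let $n\ge36$.*

1. *There are two programs with $n$ variables and the same interval $I=(-\rho,\rho)$ that agree to order $2^{\lfloor\sqrt n/3\rfloor}-1$, although for some $i$*
$$x_i^*(\rho/2)<3/4\qquad\text{and}\qquad\tilde x_i^*(\rho/2)=1.$$
2. *If two programs with $n$ variables agree to order $p\ge6\cdot2^{159\sqrt n}$, then $[-\rho/2,\rho/2]\subset\tilde I$, and on this interval $|\tilde x_i^*-x_i^*|\le10^{-3}x_i^*$ for all $i$.*

**Proof.** Let $k=\lfloor\sqrt n/3\rfloor\ge2$ and $K=8k$, so that $k(K+2)\le9k^2\le n$. Take $E(k,K,K)$ and $E(k,K,K-1)$, padded as before. By Lemma 4.1 they agree to order $2^k-1$, and both have $\rho=8k+2$. The variable $w_{kK}$ is identically $1$ in the second program. In the first, (4.2) gives $z_k>\theta-2k>2k$ at $\theta=\rho/2$, so $w_{kK}=1-z_k/(8k)<3/4$.

Part 2 follows from Proposition 4.1, since $224/\sqrt2<159$ and $4^{-5}<10^{-3}$. **Q.E.D.**

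## 5 Concluding remarks

We have measured how much information the power series of [7] carries. The dependence of a variable on the right-hand side can stay hidden for exponentially many terms, even in a network. The first $p$ derivatives locate the nearest break point within a worst-case factor $\Theta(1+n/\log^2(2p))$. These are limits on extrapolation from one point. They do not apply to methods that return to the matrix $A$, which can find each break point by solving one linear program.

Several gaps remain. The largest order of vanishing for $n$ variables grows exponentially with a base between $3^{1/3}$ and $2$, and we have not determined the base. The worst total curvature in fixed dimension $D$ lies between the orders $n^{D-1}$ and $n^D$. We made no attempt to optimize the constants in Section 4. Finally, the sign changes in Lemma 3.2 may have very small amplitude, so Corollary 3.1 gives no lower bound on the number of iterations of an interior point method.
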